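\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\softO}[1]{\widetilde{\mathcal{O}}(#1)}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\Span}[1]{\mathcal{L}(\mathbf{#1})}
\newcommand{\tr}{^{\mathsf{T}}}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\diag}{Diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{A short derivation of fast, deterministic algorithms for the Hermite form
and determinant of a nonsingular polynomial matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

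\begin{document}
\maketitle

\begin{abstract}
Let $\mat A$ be a nonsingular $n\times n$ matrix over $\K[x]$, for any field
$\K$. Labahn, Neiger and Zhou proved that its determinant and its Hermite normal
form can be computed deterministically in $\softO{n^\omega d}$ field operations.
Here $d=\max(1,\lceil D(\mat A)/n\rceil)$, and the generic determinant bound
$D(\mat A)$ is at most the sum of the row degrees and at most the sum of the
column degrees. We give a short proof of the same result. Besides standard fast
arithmetic, it uses only the classical divide and conquer algorithm for
approximant bases. One recursion, whose steps all have determinant $1$, yields
the diagonal of a triangular form and hence the exact determinant. Knowing the
determinant, we obtain the rest of the Hermite form by repeated squaring and one
further linear system.
\end{abstract}

\section{Introduction}

The columns of a nonsingular matrix $\mat A\in\K[x]^{n\times n}$ generate a
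$\K[x]$-module $\Span A$. The bases of this module are the matrices $\mat{AU}$
with $\mat U$ unimodular, that is, polynomial with nonzero constant determinant.
Exactly one basis $\mat H=[h_{ij}]$ is lower triangular with monic diagonal
entries and satisfies $\deg h_{ij}<\deg h_{ii}$ for $j<i$. It is the
\emph{Hermite normal form} of $\mat A$. Our aim is a simple proof that $\mat H$
and $\det\mat A$ can be found deterministically in about the time of one
polynomial matrix product.

For matrices of degree $d$, the cost $\softO{n^\omega d}$ was first reached with
randomization, by Storjohann \cite{Sto03} for the determinant and by Gupta and
Storjohann \cite{GS11,Gup11} for the Hermite form. Here $\omega$ is an exponent
for matrix multiplication, and $\widetilde{\mathcal O}$ hides logarithmic
factors. Labahn, Neiger and Zhou \cite{LNZ17} made both results deterministic
and replaced the degree by an average degree. Their proof calls three
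substantial algorithms:
\begin{itemize}
\item the minimal kernel basis algorithm of \cite{ZLS12};
\item the column basis algorithm of \cite{ZL13}, which performs three kernel
computations and needs the approximant algorithms of \cite{ZL12} for unbalanced
shifts;
\item the deterministic column reduction of \cite{GSSV12}, which combines
triangular $x$-basis decompositions, high-order lifting and fraction
reconstruction.
\end{itemize}
It also needs a separate argument to recover the leading coefficient of the
determinant.

We know of no simpler proof of the full result in later work. The normal form
algorithm of Neiger and Vu \cite{NV17} starts from the triangularization of
\cite{LNZ17}. Neiger and Pernet \cite{NP21} compute determinants without column
bases, and with fewer logarithmic factors, but their input must be reduced.
Berthomieu, Neiger and Passe \cite{BNP26} treat structured matrices with a
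randomized method.

Our proof calls none of the three algorithms above. Its first half borrows the
shape of the kernel recursion of \cite{ZLS12}: an approximant basis sets aside
some kernel vectors, and what remains is split into two blocks of rows. (The same
recursion is made to return a rank profile in \cite{LNVZ22}.) Multiplying by an
approximant basis generally changes the column module. However, the
\emph{reversal} of a reduced approximant basis is unimodular, an idea used for
matrix gcds in \cite{BL00} and for unimodular completion in \cite{ZL14}. We run
the recursion with reversed bases, scaled to have determinant $1$. Its leaves are
then the diagonal entries of a triangular form, and their product is exactly
$\det\mat A$. A single inequality controls all dimensions and degrees. This gives
the first of the two main theorems of \cite{LNZ17}. In it, $D(\mat A)$ is the
generic determinant bound of Section~\ref{sec:bound}; the ratio $D(\mat A)/n$
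exceeds neither the average row degree nor the average column degree.

\begin{theorem}\label{thm:det}
Over any field $\K$, the determinant of a nonsingular
$\mat A\in\K[x]^{n\times n}$ can be computed deterministically in
$\softO{n^\omega d}$ operations in $\K$, where
$d=\max(1,\lceil D(\mat A)/n\rceil)$.
\end{theorem}

For the Hermite form we keep the plan of \cite{GS11,LNZ17}: once the diagonal
degrees are known, $\mat H$ is determined by linear conditions with known degree
bounds. The obstacle is that the multiplier $\mat A^{-1}\mat H$ may be too large
to compute. Giorgi, Jeannerod and Villard \cite{GJV03} overcome such an obstacle
by high-order lifting, which needs a modulus coprime to the determinant. They
choose it at random, and the decompositions of \cite{GSSV12} serve to avoid that
choice. At this stage, however, \emph{the determinant is already known}, so we
can simply look for a modulus. The lifting then takes a few lines, using the
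double-plus-one recurrence of Pauderis and Storjohann \cite{PS12}. This gives the
second main theorem of \cite{LNZ17}.

\begin{theorem}\label{thm:hermite}
Over any field $\K$, the Hermite form of a nonsingular
$\mat A\in\K[x]^{n\times n}$ can be computed deterministically in
$\softO{n^\omega d}$ operations in $\K$, where
$d=\max(1,\lceil D(\mat A)/n\rceil)$.
\end{theorem}

Our contribution is the unimodular recursion, together with the use of its output
to make the lifting deterministic. We take for granted only standard fast
arithmetic and the classical approximant basis algorithm
(Theorem~\ref{thm:approx}). Every other step is proved here, including those
taken from earlier work.

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:diag}
presents the recursion, and Section~\ref{sec:det} reads off the determinant.
Section~\ref{sec:hermite} computes the Hermite form. Section~\ref{sec:uniform}
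passes from the degree to $D(\mat A)/n$ and completes both proofs.

\section{Preliminaries}\label{sec:prelim}

We count arithmetic operations and zero tests in $\K$, and fix $\omega\ge2$ such
that matrices in $\K^{n\times n}$ can be multiplied in $\bigO{n^\omega}$
operations. Determinants and linear systems of size $n$ over $\K$ then cost
$\softO{n^\omega}$ \cite{IMH82}, and a product of $n\times n$ matrices of degree
at most $d\ge1$ costs $\softO{n^\omega d}$ \cite{CK91}. In $\K[x]$, products,
divisions, gcds and reduction modulo several polynomials at once have softly
linear cost \cite[Chapters 8--11]{GG13}.

\subsection{Shifted degrees}

We set $\deg0=-\infty$. Tuples are compared entrywise, $|\vec s|$ is the sum of
the entries of $\vec s$, and $\vec s+c$ is obtained by adding the integer $c$ to
each entry. We write $\mat x^{\vec s}=\diag(x^{s_1},\dots,x^{s_n})$.

The tuples of row and column degrees of $\mat F=[f_{ij}]$ are $\rdeg\mat F$ and
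$\cdeg\mat F$. For an integer tuple $\vec s$, called a \emph{shift},
$\cdeg_{\vec s}\mat F$ is the tuple with $j$th entry
$\max_i(\deg f_{ij}+s_i)$. Thus $\cdeg_{\vec s}\mat F\le\vec t$ means
$\deg f_{ij}\le t_j-s_i$ for all $i,j$. This condition is unchanged if the same
integer is added to $\vec s$ and $\vec t$, and
\begin{equation}\label{eq:compose}
\cdeg_{\vec s}\mat F\le\vec t\ \text{ and }\ \cdeg_{\vec t}\mat G\le\vec r
\quad\Longrightarrow\quad\cdeg_{\vec s}(\mat{FG})\le\vec r.
\end{equation}
A nonsingular $\mat P=[p_{ij}]$ with $\vec r=\cdeg_{\vec s}\mat P$ is
\emph{$\vec s$-reduced} if the coefficients of $x^{r_j-s_i}$ in the $p_{ij}$ form
an invertible matrix. Comparing leading terms then shows that
\begin{equation}\label{eq:reduced}
\deg\det\mat P=|\vec r|-|\vec s|\qquad\text{and}\qquad
\cdeg_{\vec s}(\mat{PQ})=\cdeg_{\vec r}\mat Q\ \text{ for all }\mat Q.
\end{equation}

The following bound for unbalanced products is a form of
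\cite[Theorem~3.7]{ZLS12}.

\begin{lemma}\label{lem:product}
Let $\mat F,\mat G$ have dimensions at most $n$, with $\cdeg\mat F\le\vec s$ and
$\cdeg_{\vec s}\mat G\le\vec t$. Suppose that $\vec s,\vec t$ are nonnegative and
$|\vec s|,|\vec t|\le nd$ for an integer $d\ge1$. Then $\mat{FG}$ can be computed
in $\softO{n^\omega d}$ operations.
\end{lemma}

\begin{proof}
Give the index $i$ the class $\ell$, the least of $1,2,4,\dots$ with
$s_i\le\ell d$; thus $\ell<2n$. Then $\mat{FG}=\sum_\ell\mat F_\ell\mat G_\ell$,
where $\mat F_\ell$ and $\mat G_\ell$ consist of the columns of $\mat F$ and the
rows of $\mat G$ of class $\ell$. The matrix $\mat G_\ell$ has at most $2n/\ell$
rows and at most $2n/\ell$ nonzero columns. This is clear for $\ell=1$. For
$\ell>1$, each row $i$ has $s_i>\ell d/2$, and so each nonzero column $j$ has
$t_j>\ell d/2$.

Replace each nonzero column $j$ by its $1+\lfloor t_j/(\ell d)\rfloor$
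coefficients in base $x^{\ell d}$. This makes at most $3n/\ell$ columns. Hence
$\mat F_\ell\mat G_\ell$ is obtained from $\ell$ products in dimension
$\bigO{n/\ell}$ and degree $\ell d$. Their total cost is
$\softO{\ell^{2-\omega}n^\omega d}$, and there are $\bigO{\log 2n}$ classes.
\end{proof}

\subsection{Approximant bases and linear systems}

An \emph{approximant basis} of $\mat F\in\K[x]^{m\times n}$ at order $\sigma$ is
an $n\times n$ matrix whose columns form a basis of
$\{\mat p\in\K[x]^n:\mat{Fp}\equiv0\bmod x^\sigma\}$.

\begin{theorem}[{\cite{BL94,GJV03}; see also \cite[Theorem~1.2]{JNV20}}]
\label{thm:approx}
Given $\mat F\in\K[x]^{m\times n}$ with $m\le n$, an order $\sigma\ge1$ and any
$\vec s\in\Z^n$, an $\vec s$-reduced approximant basis of $\mat F$ at order
$\sigma$, of degree at most $\sigma$, can be computed deterministically in
$\softO{n^\omega\sigma}$ operations.
\end{theorem}

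The algorithm is Gaussian elimination at order $1$; at higher orders it
multiplies two bases of half the order. A standard consequence is that we can
solve linear systems under small degree bounds.

\begin{lemma}\label{lem:solve}
Let $\mat F\in\K[x]^{m\times n}$ and $\mat G\in\K[x]^{m\times k}$, with
$m,k\le n$, have degree at most $d\ge1$, and let $\vec b\in\{0,\dots,d\}^n$. If
$\mat{FY}=\mat G$ has a polynomial solution with $\rdeg\mat Y<\vec b$, then such
a solution can be found in $\softO{n^\omega d}$ operations.
\end{lemma}

\begin{proof}
Compute an $\vec s$-reduced approximant basis of $[\,\mat F\ \ {-\mat G}\,]$ at
order $2d$, for $\vec s=-(\vec b,1,\dots,1)$. Let
$\left[\begin{smallmatrix}\mat Z\\ \mat C\end{smallmatrix}\right]$ consist of its
columns of negative $\vec s$-degree, so that $\rdeg\mat Z<\vec b$ and $\mat C$ is
constant. The matrix $\mat{FZ}-\mat{GC}$ is divisible by $x^{2d}$ and has smaller
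degree, so it is zero. If $\mat Y$ is a solution as in the statement, then
\eqref{eq:reduced} gives
$\left[\begin{smallmatrix}\mat Y\\ \mat I\end{smallmatrix}\right]
=\left[\begin{smallmatrix}\mat Z\\ \mat C\end{smallmatrix}\right]\mat Q$ for a
polynomial matrix $\mat Q$, whence $\mat{CQ}(0)=\mat I$. We can therefore compute
a constant $\mat W$ with $\mat{CW}=\mat I$, and return $\mat{ZW}$.
\end{proof}

\subsection{The generic determinant bound}\label{sec:bound}

Following \cite{GSSV12}, for $\mat A=[a_{ij}]\in\K[x]^{n\times n}$ we set
\[
D(\mat A)=\max_{\pi\in S_n}\ \sum_{i=1}^n\max(0,\deg a_{i,\pi(i)}).
\]
Each sum takes one entry from every row and every column. For nonsingular
$\mat A$ this gives $D(\mat A)\le\min(|\rdeg\mat A|,|\cdeg\mat A|)$.

\section{Finding the diagonal entries of a triangular form}\label{sec:diag}

Let $\mat F\in\K[x]^{m\times n}$ have rank $m$. We say that a pair
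$(\vec h,\mat N)$, with $\mat N\in\K[x]^{n\times(n-m)}$, \emph{triangularizes}
$\mat F$ if some $\mat W\in\K[x]^{n\times n}$ satisfies
\[
\mat W=[\,*\ \ \mat N\,],\qquad\det\mat W=1,\qquad\mat{FW}=[\,\mat T\ \ \mat 0\,],
\]
where $\mat T$ is lower triangular with diagonal $\vec h=(h_1,\dots,h_m)$. Blocks
may be empty. We will compute $\vec h$ and $\mat N$, but not $\mat W$ or
$\mat T$, which may be too large.

\subsection{Elimination by reversed approximant bases}

An approximant basis cancels low-order coefficients. After reversal it cancels
high-order coefficients, and it becomes unimodular.

\begin{lemma}\label{lem:reverse}
Let $\mat F\in\K[x]^{m\times n}$ with $m\le n$, let $\vec s\in\N^n$ satisfy
$\cdeg\mat F\le\vec s$, and let $\sigma\ge1$. In $\softO{n^\omega\sigma}$
operations one can compute $\mat U\in\K[x]^{n\times n}$ and a nonincreasing
$\vec r\in\N^n$ such that
\[
\det\mat U=1,\qquad\cdeg_{\vec s}\mat U\le\vec r,\qquad
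\cdeg(\mat{FU})\le\vec r-\sigma,\qquad|\vec r|\le|\vec s|+m\sigma.
\]
\end{lemma}

\begin{proof}
Let $\mat P$ be an $\vec s$-reduced approximant basis at order $\sigma$ of the
polynomial matrix $\widehat{\mat F}=\mat F(1/x)\,\mat x^{\vec s}$. Sort its
columns so that $\vec r=\cdeg_{\vec s}\mat P\in\N^n$ is nonincreasing. The space
$\K[x]^n/\Span P$ has dimension $\deg\det\mat P=|\vec r|-|\vec s|$, and
$\widehat{\mat F}$ embeds it in $(\K[x]/(x^\sigma))^m$. Hence
$|\vec r|-|\vec s|\le m\sigma$. Since $x^\sigma\mat I$ is a right multiple of
$\mat P$, the determinant of $\mat P$ is a monomial. After dividing one column by
$\det\mat P(1)$, we have $\det\mat P=x^{|\vec r|-|\vec s|}$.

Set $\mat U=\mat x^{-\vec s}\,\mat P(1/x)\,\mat x^{\vec r}$, so that
$\det\mat U=1$. Its entry $x^{r_j-s_i}p_{ij}(1/x)$ is a polynomial of degree at
most $r_j-s_i$, because $p_{ij}$ is one. Finally,
$\mat{FU}=(\widehat{\mat F}\mat P)(1/x)\,\mat x^{\vec r}$ and $x^\sigma$ divides
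$\widehat{\mat F}\mat P$. So column $j$ of $\mat{FU}$ has degree at most
$r_j-\sigma$.
\end{proof}

In particular, the columns of $\mat{FU}$ with $r_j<\sigma$ vanish. We take
$\sigma$ large enough that fewer than $3m/2$ columns remain, and then split the
rows in two.

\begin{algo}[$\mathrm{Diagonal}(\mat F,\vec s)$]\label{alg:diag}\leavevmode

\noindent\emph{Input:} $\mat F\in\K[x]^{m\times n}$ of rank $m$ with $n\le3m$,
and $\vec s\in\N^n$ with $\cdeg\mat F\le\vec s$.

\noindent\emph{Output:} $(\vec h,\mat N,\vec t\,)$ such that $(\vec h,\mat N)$
triangularizes $\mat F$, $\vec t\in\N^{n-m}$, $\cdeg_{\vec s}\mat N\le\vec t$ and
$|\vec t|\le|\vec s|$.
\begin{enumerate}
\item Set $\sigma=1+\lfloor2|\vec s|/m\rfloor$ and compute $\mat U,\vec r$ by
Lemma~\ref{lem:reverse}.
\item Let $k$ be the number of entries $r_j\ge\sigma$. Split after position $k$,
writing $\vec r=(\vec a+\sigma,\ \vec c\,)$ and
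$\mat U=[\,\mat U_\ell\ \ \mat U_r\,]$. Set $\mat G=\mat{FU}_\ell$.
\item If $m=1$, return $(\mat G,\mat U_r,\vec c\,)$.
\item Let $\mat G_u$ be the first $\lceil m/2\rceil$ rows of $\mat G$, and
$\mat G_d$ the other rows.
\item $(\vec h_1,\mat N_1,\vec t_1):=\mathrm{Diagonal}(\mat G_u,\vec a)$.
\item $(\vec h_2,\mat N_2,\vec t_2):=\mathrm{Diagonal}(\mat G_d\mat N_1,\vec t_1)$.
\item Return $\vec h=(\vec h_1,\vec h_2)$,
$\ \mat N=[\,\mat U_\ell(\mat N_1\mat N_2)\ \ \mat U_r\,]$,
$\ \vec t=(\vec t_2+\sigma,\ \vec c\,)$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg:diag} is correct, and the shift in each recursive call has sum
at most $|\vec s|$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reverse}, $\mat{FU}=[\,\mat G\ \ \mat 0\,]$ and
$\cdeg\mat G\le\vec a$. So $\mat G$ has rank $m$, and $k\ge m$. Moreover,
\begin{equation}\label{eq:budget}
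|\vec a|+(k-m)\sigma+|\vec c\,|\ =\ |\vec r|-m\sigma\ \le\ |\vec s|.
\end{equation}
The three terms on the left are nonnegative. Thus
$|\vec a|,|\vec c\,|\le|\vec s|$ and $k-m\le|\vec s|/\sigma<m/2$. If $m=1$, then
$k=1$ and Step~3 is correct.

For $m\ge2$ we use induction. The input at Step~5 is valid since $k<3m/2$. So
some $\mat W_1=[\,*\ \ \mat N_1]$ of determinant $1$ satisfies
\[
\mat{GW}_1=\begin{bmatrix}\mat T_1&\mat 0\\ *&\mat G_d\mat N_1\end{bmatrix},
\]
with $\mat T_1$ lower triangular with diagonal $\vec h_1$. The block
$\mat G_d\mat N_1$ therefore has rank $\lfloor m/2\rfloor$. It has
$k-\lceil m/2\rceil<m\le3\lfloor m/2\rfloor$ columns, of degrees at most
$\vec t_1$ by \eqref{eq:compose}. So the input at Step~6 is valid too, and
$|\vec t_2|\le|\vec t_1|\le|\vec a|$. Let $\mat W_2=[\,*\ \ \mat N_2]$ be the
corresponding matrix of determinant $1$. Then
\[
\mat W=\mat U\cdot\diag(\mat W_1,\mat I_{n-k})\cdot
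\diag(\mat I_{\lceil m/2\rceil},\mat W_2,\mat I_{n-k})
\]
shows that $(\vec h,\mat N)$ triangularizes $\mat F$.

By \eqref{eq:compose} we have
$\cdeg_{\vec a+\sigma}(\mat N_1\mat N_2)\le\vec t_2+\sigma$. Together with
$\cdeg_{\vec s}\mat U\le(\vec a+\sigma,\vec c\,)$, this gives
$\cdeg_{\vec s}\mat N\le\vec t$. Finally $\vec t_2$ has $k-m$ entries, so
$|\vec t|=|\vec t_2|+(k-m)\sigma+|\vec c\,|\le|\vec s|$ by \eqref{eq:budget}.
\end{proof}

\subsection{An example and the cost}

\begin{example}
For a single row the algorithm finds a gcd. Take $\mat F=[\,x^2\ \ x^2+x\,]$ and
$\vec s=(2,2)$, so that $\sigma=9$ and $\widehat{\mat F}=[\,1\ \ 1+x\,]$. With
$g=(x^9+1)/(x+1)$, Lemma~\ref{lem:reverse} may produce
\[
\mat P=\begin{bmatrix}-1&-1-x\\ g&1\end{bmatrix},\qquad\vec r=(10,3),\qquad
\mat U=\begin{bmatrix}-x^8&-x-1\\ g&x\end{bmatrix}.
\]
Here $\det\mat P=x^9$, whereas $\det\mat U=1$ and $\mat{FU}=[\,x\ \ 0\,]$. The
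output is $h_1=x$, the second column of $\mat U$, and $\vec t=(3)$.
\end{example}

\begin{proposition}\label{prop:cost}
Algorithm~\ref{alg:diag} uses $\softO{m^\omega+m^{\omega-1}|\vec s|}$ operations.
\end{proposition}

\begin{proof}
Outside its recursive calls, the algorithm applies Lemma~\ref{lem:reverse} once
and forms the products $\mat{FU}_\ell$, $\mat G_d\mat N_1$, $\mat N_1\mat N_2$
and $\mat U_\ell(\mat N_1\mat N_2)$. Lemma~\ref{lem:product} applies to them with
the respective pairs of tuples
\[
(\vec s,\ \vec a+\sigma),\qquad(\vec a,\ \vec t_1),\qquad(\vec t_1,\ \vec t_2),
\qquad(\vec a+\sigma,\ \vec t_2+\sigma),
\]
since a bound on column degrees for a nonnegative shift also bounds the ordinary
column degrees. Each tuple has sum at most $|\vec s|+m\sigma\le3m\sigma$. So this
work costs
$\softO{m^\omega\sigma}\subseteq\softO{m^\omega+m^{\omega-1}|\vec s|}$.

At any depth of the recursion, the row dimensions $m_i$ add up to at most $m$,
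and each shift has sum at most $|\vec s|$. As $\omega\ge2$, we have
$\sum_i(m_i^\omega+m_i^{\omega-1}|\vec s|)\le m^\omega+m^{\omega-1}|\vec s|$.
There are $1+\lceil\log_2m\rceil$ levels.
\end{proof}

\section{Computing the determinant}\label{sec:det}

Since the transformation has determinant $1$, no constant factor remains to be
found.

\begin{proposition}\label{prop:det}
Let $\mat A\in\K[x]^{n\times n}$ be nonsingular of degree at most $d\ge1$. Its
determinant and the diagonal entries of its Hermite form can be computed in
$\softO{n^\omega d}$ operations.
\end{proposition}

\begin{proof}
Run Algorithm~\ref{alg:diag} on $\mat A$ and $(d,\dots,d)$. It returns the
diagonal $\vec h$ of a lower triangular matrix $\mat T=\mat{AW}$ with
$\det\mat W=1$. Hence $\det\mat A=h_1\cdots h_n$, and this product costs
$\softO{nd}$. One passes from $\mat T$ to the Hermite form by scaling the columns
and then, for $i=2,\dots,n$, subtracting multiples of column $i$ from the earlier
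columns. So the Hermite diagonal consists of the $h_i$ made monic.
\end{proof}

\section{Computing the Hermite form}\label{sec:hermite}

We would like to find $\mat H$ by applying Lemma~\ref{lem:solve} to the equation
$\mat{AQ}=\mat H$, but both unknowns may have large degree.
Section~\ref{sec:residue} deals with $\mat Q$ and Section~\ref{sec:lin} with
$\mat H$.

\subsection{Bounding the multiplier by repeated squaring}\label{sec:residue}

We first need a small polynomial coprime to the determinant. One of
$x,x-1,x-2,\dots$ will do unless the characteristic is small. The next lemma
covers all fields without computing in an extension.

\begin{lemma}\label{lem:modulus}
Given a nonzero $\Delta\in\K[x]$ of degree at most $\xi\ge1$, one can find
$f\in\K[x]$ coprime to $\Delta$, with $1\le\deg f\le1+\log_2\xi$, in
$\softO{\xi}$ operations.
\end{lemma}

\begin{proof}
We list at most $2\xi$ monic polynomials of some degree $k\le1+\log_2\xi$ which
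together have more than $\xi$ distinct roots in $\overline\K$. If $0,1,\dots,\xi$
are distinct in $\K$, take $x,x-1,\dots,x-\xi$. Otherwise $\K$ has characteristic
$p\le\xi$. Define $k$ by $p^{k-1}\le\xi<p^k$, set
$c=\lfloor\xi/p^{k-1}\rfloor<p$, and take all
$x^k-a_1x^{k-1}-\dots-a_k\in\mathbb F_p[x]$ with $a_1\in\{0,\dots,c\}$. Their
number $(c+1)p^{k-1}$ lies in $(\xi,2\xi]$. Equally many elements of
$\mathbb F_{p^k}$ have trace in $\{0,\dots,c\}$, and each of them is a root of
its characteristic polynomial, which is in the list.

Some listed $g$ thus has a root that is not a root of $\Delta$. Then
$f=g/\gcd(g,\Delta^k)$ is nonconstant, and it is coprime to $\Delta$ because the
roots of $g$ have multiplicity at most $k$. To find it, reduce $\Delta$ modulo
all listed polynomials at once, and then spend $k^{\bigO1}$ operations on each.
\end{proof}

The matrix $\mat R$ below is a high-order residue. Its role comes from
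\cite{Sto03,GJV03}, and the recurrence that computes it from \cite{PS12}.

\begin{lemma}\label{lem:residue}
Given a nonsingular $\mat B\in\K[x]^{m\times m}$ of degree at most $d\ge1$ and
its determinant, one can compute in $\softO{m^\omega d}$ operations a matrix
$\mat R\in\K[x]^{m\times m}$ of degree $\bigO{d+\log m}$ such that, for every
$\mat v\in\K[x]^m$ of degree less than $d$,
\[
\mat v\in\Span B\quad\Longleftrightarrow\quad
\mat{Rv}=\mat{Bq}\ \text{ for some }\mat q\in\K[x]^m\text{ of degree less than }d.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:modulus} to $\det\mat B$ with $\xi=md$. Let $X$ be the
least power of $f$ whose degree $e$ is at least $d$, so that
$e\in\bigO{d+\log m}$. We maintain an identity of polynomial matrices
\begin{equation}\label{eq:residue}
\mat I=\mat{BC}+X^k\mat R,\qquad\deg\mat C<ke,\qquad\deg\mat R<e,
\end{equation}
in which $\mat C$ is never computed. Initially $k=0$, $\mat C=\mat 0$ and
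$\mat R=\mat I$. The equation
\[
\mat{BY}+X\mat R'=\mat R^2
\]
has a solution with $\deg\mat Y,\deg\mat R'<e$: take
$\mat Y=\mat B^{-1}\mat R^2\bmod X$, and note that $\mat R^2-\mat{BY}$ has degree
less than $2e$. Lemma~\ref{lem:solve} finds such a solution in
$\softO{m^\omega e}$ operations. Then
\[
\mat I=\mat{BC}+X^k(\mat{BC}+X^k\mat R)\mat R
=\mat B\,(\mat C+X^k\mat{CR}+X^{2k}\mat Y)+X^{2k+1}\mat R',
\]
which is \eqref{eq:residue}, with its degree bounds, for $2k+1$. After
$\lceil\log_2(m+1)\rceil$ steps we have $k\ge m$, and we return $\mat R$.

By \eqref{eq:residue}, $\mat v\equiv X^k\mat{Rv}$ modulo $\Span B$.
Multiplication by $X$ is invertible on $\K[x]^m/\Span B$, since $\det\mat B$
annihilates this quotient and is coprime to $X$. So $\mat v\in\Span B$ if and
only if $\mat q=\mat B^{-1}\mat{Rv}$ is polynomial. It remains to bound the
degree of $\mat q$, where $\deg(a/b)=\deg a-\deg b$ for fractions. Cramer's rule
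gives $\deg\mat B^{-1}\le(m-1)d<ke$. Hence
$\mat B^{-1}\mat R=X^{-k}(\mat B^{-1}-\mat C)$ has negative degree, and
$\deg\mat q<d$.
\end{proof}

\subsection{Splitting rows of large degree}\label{sec:lin}

We use partial linearization \cite{Sto06,GSSV12} in the following form. Let
$d\ge1$ and $\vec w\in\N^n$ with $|\vec w|\le nd$. Consider the pairs $(i,k)$
with $1\le i\le n$ and $0\le k\le\lfloor w_i/d\rfloor$; their number $\nu$ is at
most $2n$. Let $\mat E$ be the $n\times\nu$ matrix whose column $(i,k)$ is
$x^{kd}$ times the $i$th unit vector. If $\rdeg\mat M\le\vec w$, then
\[
\mat M=\mat E\widetilde{\mat M}\quad\text{with}\quad\deg\widetilde{\mat M}<d,
\]
where row $(i,k)$ of $\widetilde{\mat M}$ is the $k$th coefficient of row $i$ of
$\mat M$ in base $x^d$.

Let $\mat Z$ be the nilpotent $\nu\times\nu$ matrix that sends the unit vector
$(i,k)$ to the unit vector $(i,k-1)$, or to zero if $k=0$. Put
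$\mat J=\mat I-x^d\mat Z$ and $\mat S=\mat E(0)$. Since
$\mat J^{-1}=\sum_kx^{kd}\mat Z^k$, we have
\begin{equation}\label{eq:lin}
\mat E=\mat S\mat J^{-1},\qquad\det\mat J=1,\qquad\deg\mat J\le d.
\end{equation}

\subsection{The algorithm and its cost}

The diagonal degrees $\vec\delta$ of the Hermite form add up to
$\deg\det\mat A\le nd$, so the construction above applies with
$\vec w=\vec\delta$.

\begin{algo}[$\mathrm{Hermite}(\mat A,d)$]\label{alg:hermite}\leavevmode

\noindent\emph{Input:} $\mat A\in\K[x]^{n\times n}$ nonsingular, of degree at
most $d\ge1$.

\noindent\emph{Output:} the Hermite form $\mat H$ of $\mat A$.
\begin{enumerate}
\item Compute $\det\mat A$ and $\vec\delta$ by Proposition~\ref{prop:det}, and
set $\mat M=\mat x^{\vec\delta}$.
\item Build $\mat E,\mat S,\mat J,\widetilde{\mat M}$ for $\vec w=\vec\delta$,
and set
$\mat B=\left[\begin{smallmatrix}\mat J&\mat 0\\ -\mat S&\mat A\end{smallmatrix}\right]$,
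so that $\det\mat B=\det\mat A$.
\item Compute $\mat R$ from $\mat B$ by Lemma~\ref{lem:residue}, and let
$\mat R_1$ be its first $\nu$ columns.
\item By Lemma~\ref{lem:solve}, solve
$\mat{BQ}-\mat R_1\mat Y=\mat R_1\widetilde{\mat M}$ with $\deg\mat Q<d$ and with
row $(i,k)$ of $\mat Y$ of degree less than $\min(d,\delta_i-kd)$.
\item Return $\mat M+\mat{EY}$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:hermite}
Algorithm~\ref{alg:hermite} is correct and uses $\softO{n^\omega d}$ operations.
\end{proposition}

\begin{proof}
For $\mat y\in\K[x]^\nu$, the vector
$\left[\begin{smallmatrix}\mat y\\ \mat 0\end{smallmatrix}\right]$ lies in
$\Span B$ if and only if $\mat S\mat J^{-1}\mat y=\mat{Ey}$ lies in $\Span A$.
Let $\mat Y$ satisfy the degree bounds of Step~4, and apply this remark and
Lemma~\ref{lem:residue} to the columns of $\widetilde{\mat M}+\mat Y$. We find
that $\mat Y$ extends to a solution $(\mat Q,\mat Y)$ of Step~4 if and only if
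the columns of $\mat M+\mat{EY}$ lie in $\Span A$.

Under those degree bounds, $\mat{EY}$ ranges over exactly the $n\times n$
matrices with row degrees less than $\vec\delta$. One of these is
$\mat H-\mat M$, so Step~4 has a solution. For any solution, the matrix
$\mat M+\mat{EY}-\mat H$ has row degrees less than $\vec\delta$ and columns in
$\Span H$. But if a vector of $\Span H$ has its first nonzero entry in row $i$,
that entry is a multiple of $h_{ii}$ and has degree at least $\delta_i$. Hence
$\mat M+\mat{EY}=\mat H$.

Steps~1 and~3 cost $\softO{n^\omega d}$, since $\mat B$ has dimension at most
$3n$ and degree at most $d$. Step~4 is one product and one system in dimension
$\bigO n$ and degree $\bigO{d+\log n}$, so it has the same cost. Steps~2 and~5
take $\bigO{n^2d}$ operations, as multiplying by $\mat E$ only concatenates
coefficients.
\end{proof}

\section{Reduction to uniform degrees}\label{sec:uniform}

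It remains to replace $\deg\mat A$ by $D(\mat A)/n$. The idea of this reduction,
and the greedy choice of degrees, come from \cite[Section~6]{GSSV12}; it was
applied to Hermite forms in \cite{LNZ17}. With \eqref{eq:lin} at hand, one block
identity treats the determinant and the Hermite form together.

\begin{proposition}\label{prop:uniform}
Let $\mat A\in\K[x]^{n\times n}$ be nonsingular. One can find an integer
$1\le d\le\max(1,\lceil D(\mat A)/n\rceil)$ and build, in $\bigO{n^2d}$
operations, a square matrix $\mat B$ of dimension at most $5n$ and degree at most
$d$ such that $\det\mat B=\det\mat A$ and the Hermite form of $\mat B$ has that
of $\mat A$ as its bottom right block.
\end{proposition}

\begin{proof}
Choose an entry $a_{ij}$ of largest degree, set $u_i=v_j=\max(0,\deg a_{ij})$,
delete row $i$ and column $j$, and repeat until nothing is left. The chosen
positions form a permutation, so $|\vec u|=|\vec v|\le D(\mat A)$. Put
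$d=\max(1,\lceil|\vec u|/n\rceil)$. Every entry satisfies
$\deg a_{ij}\le\max(u_i,v_j)$, as one sees at the step that deletes it. We can
thus distribute the entries so that $\mat A=\mat A_1+\mat A_2\tr$ with
$\rdeg\mat A_1\le\vec u$ and $\rdeg\mat A_2\le\vec v$.

Section~\ref{sec:lin}, applied with $\vec w=\vec u$ and with $\vec w=\vec v$,
gives $\mat A_i=\mat S_i\mat J_i^{-1}\widetilde{\mat A}_i$ for $i=1,2$. Hence
$\mat A=\mat P\mat J^{-1}\mat Q$, where
\[
\mat P=\begin{bmatrix}\mat S_1&\widetilde{\mat A}_2\tr\end{bmatrix},\qquad
\mat J=\begin{bmatrix}\mat J_1&\mat 0\\ \mat 0&\mat J_2\tr\end{bmatrix},\qquad
\mat Q=\begin{bmatrix}\widetilde{\mat A}_1\\ \mat S_2\tr\end{bmatrix}.
\]
These matrices have degree at most $d$, and $\mat J$ has determinant $1$ and
dimension at most $4n$. Set
\[
\mat B=\begin{bmatrix}\mat J&\mat Q\\ -\mat P&\mat 0\end{bmatrix},
\qquad\text{so that}\qquad
\mat B\begin{bmatrix}\mat J^{-1}&-\mat J^{-1}\mat Q\\ \mat 0&\mat I\end{bmatrix}
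=\begin{bmatrix}\mat I&\mat 0\\ *&\mat A\end{bmatrix}.
\]
The multiplier is polynomial with determinant $1$, so $\det\mat B=\det\mat A$.
Further unimodular column operations turn the block $\mat A$ into its Hermite
form $\mat H$, and then reduce the block $*$ row by row with the columns of
$\mat H$. The result is the Hermite form of $\mat B$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:det} and~\ref{thm:hermite}]
Apply Propositions~\ref{prop:det} and~\ref{prop:hermite} to the matrix $\mat B$
of Proposition~\ref{prop:uniform}. All steps are deterministic and take place
over $\K$.
\end{proof}

\section{Conclusion}

We have derived the bounds of \cite{LNZ17} for nonsingular matrices from fast
arithmetic and the classical approximant basis algorithm. Two observations
account for the simplification. A kernel recursion whose steps have determinant
$1$ already triangularizes its input, so column bases and the recovery of the
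constant factor are not needed. The determinant it returns then supplies a
modulus for lifting, so deterministic column reduction is not needed either.

We have not tried to reduce the logarithmic factors. It would be interesting to
know whether Algorithm~\ref{alg:diag} can be refined to give, for all nonsingular
matrices, the sharper determinant bound that \cite{NP21} proves for reduced ones.

\end{document}
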